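# How Many States Does Robust Regret Control Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the order of linear time-invariant (LTI) controllers for robust regret optimal control with one unstructured LTI uncertainty. For a known plant, twice the plant order suffices. With uncertainty, no bound in terms of the plant dimensions exists. For each $\kappa>1$ we give a four-state plant, with scalar uncertainty and sensor zeros at $z=\pm1$, whose optimal robust additive regret over controllers of order at most $k$ is exactly $\kappa^{1/(k+1)}$. Coming within $\epsilon$ of the optimum thus takes about $(\log\kappa)/\epsilon$ states. If the zeros are moved outside the unit circle, the same expression remains a lower bound and the gap to the optimum decays root-exponentially. We also prove a converse for general plants. Controllers with a given closed-loop norm bound and robust stability margin can all be matched to within $O(\log k/k)$ at order $k$. Under this condition the worst-case rate is $1/k$, up to the logarithm.

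## I. Introduction

This paper considers output feedback for an uncertain, discrete-time LTI plant. Performance is measured by the robust $(\gamma_d,\gamma_J)$-regret of Liu and Seiler [1], which includes worst-case gain, additive regret and competitive ratio. For a known plant with $n_x$ states, [1] reduces the design to $H_\infty$ synthesis and obtains a controller of order $2n_x$. For an uncertain plant, it uses DK-iteration and gives no order bound. We ask whether a better synthesis method could have one.

Two threads of earlier work are relevant. The first constructs finite-order regret optimal controllers for known plants [2]–[4]. The sequel [5] to [1] lets the baseline depend on the uncertainty and again relies on DK-iteration. The second thread concerns problems that lack an order bound. Examples are strong stabilization [6], mixed $H_2/H_\infty$ control [7] and distributionally robust regret [8]. In $\mu$-synthesis [9], high-order controllers are familiar in practice, but few instances have been solved analytically [10], [11]. We know of no earlier instance with one unstructured uncertainty that is solved at every order, or that provably converges at only a polynomial rate.

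There are three contributions.

1. For a four-state plant with sensor zeros on the unit circle, we find the robust Pareto front at every controller order (Theorem 1). The required order is exponential in the number of digits of accuracy.
2. For four-state plants with no such zeros, the loss at any fixed order can be an arbitrarily large factor (Theorem 2).
3. We prove an $O(\log k/k)$ upper bound for any plant whose optimum can be approached with bounded closed loops and a uniform robust stability margin (Theorem 3). The plant in Theorem 1 is of this kind, so the exponent is sharp.

The lower bounds rest on a sharp inequality between the degree, peak phase and gain change of a rational function (Lemma 3). Its first-order case is the textbook formula for a lead compensator. Bode's phase-area relation [12] links phase and gain change but does not involve the degree. All results concern LTI controllers.

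## II. Robust Regret at a Fixed Order

### A. Notation

Systems are real, rational and causal. The order of a system is its state dimension, and degree means McMillan degree. The largest singular value is $\bar\sigma$. The lower and upper linear fractional transformations are $F_L$ and $F_U$. Signals are two-sided $\ell_2$ sequences, and $\log$ is the natural logarithm.

### B. Problem Formulation

As in [1], the plant $P$ has the form

$$
\begin{bmatrix}x_{t+1}\\ v_t\\ e_t\\ y_t\end{bmatrix}=
\begin{bmatrix}A&B_w&B_d&B_u\\ C_v&D_{vw}&D_{vd}&D_{vu}\\ C_e&0&0&D_{eu}\\ C_y&D_{yw}&D_{yd}&0\end{bmatrix}
\begin{bmatrix}x_t\\ w_t\\ d_t\\ u_t\end{bmatrix},\tag{1}
$$

with $(A,B_u)$ stabilizable and $(A,C_y)$ detectable. The loops are closed by $u=Ky$ and $w=\Delta v$, where $\Delta$ is any stable LTI system with $\|\Delta\|_\infty\le1$. Let $J^o(d)$ be the least value of $\|e\|_2^2$ on the nominal plant ($\Delta=0$) when $u$ is chosen with knowledge of all of $d$.

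**Definition 1** ([1]). A controller achieves *robust $(\gamma_d,\gamma_J)$-regret* if, for every such $\Delta$, the loop is well-posed and stable and

$$\|e\|_2^2<\gamma_d^2\|d\|_2^2+\gamma_J^2J^o(d)\qquad\text{for all } d\ne0 .$$

Additive regret is the least $\gamma_d$ at $\gamma_J=1$. Competitive ratio is the least $\gamma_J$ at $\gamma_d=0$. Worst-case gain is the least $\gamma_d$ at $\gamma_J=0$.

Fix $(\gamma_d,\gamma_J)$. We assume that the right side equals $\|Fd\|_2^2$ for a stable system $F$ with a stable inverse. Set $M:=F_L(P,K)\,\mathrm{diag}(I,F^{-1})$, and let $M_{11}$ be its block from $w$ to $v$. For a complex matrix $X$ with $\bar\sigma(X_{11})<1$, define

$$\mathrm{wc}(X):=\max_{\bar\sigma(\Delta)\le1}\bar\sigma\big(F_U(X,\Delta)\big),$$

where $\Delta$ ranges over complex matrices. The next lemma restates Theorems 3–5 and Lemmas 6–7 of [1].

**Lemma 1.** $K$ is robustly stabilizing if and only if it stabilizes the nominal plant and $\|M_{11}\|_\infty<1$. In that case let

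$$\rho(K):=\max_{|z|=1}\mathrm{wc}(M(z)).$$

Then $K$ achieves robust $(\rho\gamma_d,\rho\gamma_J)$-regret for every $\rho>\rho(K)$ and for no $\rho<\rho(K)$.

Let $\rho_k$ be the infimum of $\rho(K)$ over robustly stabilizing controllers of order at most $k$, and let $\rho_\infty:=\inf_k\rho_k$.

## III. Lower Bounds on the Order

### A. The Plant

Let $\kappa>1$ and $0<a\le1$, and set $\tau:=\frac{\kappa-1}{\kappa+1}$ and $p:=\frac{1-a}{1+a}$. The plant $P_{a,\kappa}$ has scalar signals $w,d,u,v,y$. Writing $\tilde u_t:=u_t+\frac\tau a x^3_t$, its equations are

$$
\begin{aligned}
&x^1_{t+1}=w_t,\qquad x^2_{t+1}=d_t,\qquad x^3_{t+1}=x^1_t+x^2_t,\qquad x^4_{t+1}=\tilde u_t,\\
&v_t=\tilde u_t-x^2_t,\qquad e_t=\begin{bmatrix}\tilde u_t+x^1_t\\ x^2_t\end{bmatrix},\qquad y_t=x^1_t+x^2_t-\tfrac1{a\tau}x^4_t .
\end{aligned}\tag{2}
$$

This is a stable plant of the form (1). The transfer function from $u$ to $e$ is the constant $[1\ \ 0]^\top$. The transfer function from $w$ or $d$ to $y$ is $z^{-1}(1-(az)^{-2})$, so the sensor has zeros at $\pm1/a$.

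On the nominal plant, $\tilde u=0$ is optimal. Hence $J^o(d)=\|d\|_2^2$ and $F=(\gamma_d^2+\gamma_J^2)^{1/2}$. The plant does not meet the nonsingularity and auxiliary stabilizability conditions in Lemmas 1–2 of [1]. Those conditions are used there only to construct the baseline and $F$, and both are explicit here.

Call a real rational function $Z(s)$ *strictly passive* if it has no poles and has positive real part on the closed right half-plane, including $\infty$. For such $Z$ define

$$
\phi(Z):=\max_\omega|\arg Z(j\omega)|,\qquad
g(Z):=\tan\Big(\frac\pi4+\frac{\phi(Z)}2\Big)=\sqrt{\frac{1+\sin\phi(Z)}{1-\sin\phi(Z)}} .
$$

Let $\mathcal Z_m$ be the set of strictly passive $Z$ of degree at most $m$ with $Z(p)=1/\kappa$ and $Z(1/p)=\kappa$. Here $1/0:=\infty$.

**Lemma 2.** There is a map $K\mapsto Z$ from the robustly stabilizing controllers of order at most $k$ for $P_{a,\kappa}$ onto $\mathcal Z_{k+1}$ such that

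$$(\gamma_d^2+\gamma_J^2)\,\rho(K)^2=1+g(Z)^2 .\tag{3}$$

*Proof.* Write $K=n_K/d_K$ in lowest terms, with $\deg n_K\le\deg d_K\le k$. The plant is stable, and its transfer function from $u$ to $y$ is $-1/(a\tau z)$. So $K$ stabilizes the nominal plant exactly when $n_K+a\tau z\,d_K$ has all its roots in the open unit disk. Solving the loop gives $\tilde u=T(x^1+x^2)$, where

$$T=\tau\,\frac{az\,n_K+\tau d_K}{n_K+a\tau z\,d_K}.$$

Thus $T$ is stable, has degree at most $k+1$, and satisfies $T(\pm1/a)=\pm\tau$.

Conversely, let $T=n_T/d_T$, in lowest terms, have these three properties. The interpolation conditions make

$$n_K:=\tau\,\frac{az\,n_T-\tau d_T}{a^2z^2-1},\qquad d_K:=\frac{a\tau z\,d_T-n_T}{a^2z^2-1}$$

polynomials, with $\deg n_K\le\deg d_K=\deg d_T-1$. They satisfy $n_K+a\tau z\,d_K=\tau^2d_T$ and $az\,n_K+\tau d_K=\tau n_T$. Hence $n_K/d_K$ is a stabilizing controller of order at most $k$ that produces $T$.

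Next, $v=Tx^1+(T-1)x^2$, and the first error is $e^1=(T+1)x^1+Tx^2$. So $M_{11}=T/z$, and robust stability means $\|T\|_\infty<1$. Put

$$s=\frac{z-1}{z+1},\qquad Z(s)=\frac{1-T(z)}{1+T(z)} .$$

The conditions on $T$, together with $\|T\|_\infty<1$, are equivalent to $Z\in\mathcal Z_{k+1}$.

Finally, close the uncertainty loop with $x^1=\delta v$, where $\delta=\Delta/z$. Then

$$e^1=\frac{T-\delta}{1-T\delta}\,x^2=\frac{L-Z}{L+Z}\,x^2,\qquad L:=\frac{1-\delta}{1+\delta}.$$

At a fixed frequency, $L$ ranges over the closed right half-plane. The largest modulus occurs on the boundary $L=j\xi|Z|$, with $\xi$ real or infinite. With $\theta=\arg Z$, its square is

$$\sup_\xi\frac{1+\xi^2-2\xi\sin\theta}{1+\xi^2+2\xi\sin\theta}=\frac{1+|\sin\theta|}{1-|\sin\theta|}.$$

The second error $x^2$ has unit gain from $d$. Maximizing over frequency gives (3). ∎

By (3), $g(Z)$ is the robust additive regret of $K$. Define

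$$g_k:=\inf_{Z\in\mathcal Z_{k+1}}g(Z),\qquad g_\infty:=\inf_kg_k .$$

### B. A Phase Inequality

For $g>1$, consider the lead filter

$$\ell_g(s):=\frac{gs+1}{s+g}.$$

Its gain rises from $1/g$ to $g$. Its phase rises from $0$ to $2\arctan g-\pi/2$ at $\omega=1$ and then returns to $0$. Hence $g(\ell_g)=g$. The next lemma shows that no function of degree $m$ with this peak phase changes the gain by more than $m$ such filters do.

**Lemma 3.** If $Z$ is strictly passive with degree at most $m$, and $0\le p<1$, then

$$Z(1/p)/Z(p)\le g(Z)^{2m}.$$

*Proof.* We may assume that the degree is exactly $m\ge1$. Then $\phi:=\phi(Z)>0$ and $g:=g(Z)>1$. Write $Z=c\,q_1/q_2$, where $q_1,q_2$ are monic of degree $m$ with roots in the open left half-plane. For $\operatorname{Re}\sigma>0$, define a polynomial in $s$ by

$$\Pi_\sigma(s):=(\sigma+g)(1-g\sigma)\,q_1(s)q_2(-s)-(g\sigma+1)(g-\sigma)\,q_1(-s)q_2(s).$$

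Its coefficient of $s^{2m}$ is $2(-1)^m(1-g^2)\sigma\ne0$.

We first show that $\Pi_\sigma$ has no imaginary root. A root $j\omega$ would give

$$\frac{\ell_g(\sigma)}{\ell_g(-\sigma)}=\frac{Z(j\omega)}{Z(-j\omega)}\in\mathcal C:=\{e^{2j\theta}:|\theta|\le\phi\}.$$

The left side is a rational function of $\sigma$ of degree two. The peak phase of $\ell_g$ is $\phi$, so this function already takes each value in $\mathcal C$ twice on the extended imaginary axis, counting multiplicity. It therefore cannot take such a value when $\operatorname{Re}\sigma>0$.

It follows that the number of roots of $\Pi_\sigma$ in the right half-plane does not depend on $\sigma$. At $\sigma=g$ these roots are the negatives of the roots of $q_2$. At $\sigma=1/g$ they are the negatives of the roots of $q_1$. So there are always $m$ of them. Denote them by $r_1(\sigma),\dots,r_m(\sigma)$ and set

$$V(\sigma):=\exp\Big(\frac1m\sum_{i=1}^m\operatorname{Log}\frac{r_i(\sigma)+p}{1+p\,r_i(\sigma)}\Big).$$

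The sum is holomorphic in $\sigma$, since locally it is a contour integral against $\Pi_\sigma'/\Pi_\sigma$. Each fraction has positive real part. Therefore $V$ maps the open right half-plane into itself.

For real $\sigma$ the roots occur in conjugate pairs, so $V(\sigma)>0$. The hyperbolic distance between positive numbers $x$ and $y$ is $|\log(x/y)|$. The Schwarz–Pick lemma thus gives $V(g)/V(1/g)\le g^2$. Finally,

$$V(g)^m=\frac{q_2(p)}{p^mq_2(1/p)},\qquad V(1/g)^m=\frac{q_1(p)}{p^mq_1(1/p)},$$

where the denominators equal $1$ if $p=0$. The ratio of these two numbers is $Z(1/p)/Z(p)$. ∎

Every $Z\in\mathcal Z_{k+1}$ has $Z(1/p)/Z(p)=\kappa^2$. Lemma 3 therefore gives, for all $0<a\le1$,

$$g_k\ge\kappa^{1/(k+1)}.\tag{4}$$

### C. Sensor Zeros on the Unit Circle

For $a=1$, the bound (4) is exact.

**Theorem 1.** For the plant $P_{1,\kappa}$ and every $k\ge0$, we have $g_k=\kappa^{1/(k+1)}$. Robust $(\gamma_d,\gamma_J)$-regret is achievable with order at most $k$ if

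$$\gamma_d^2+\gamma_J^2>1+\kappa^{2/(k+1)},$$

and is not achievable if the strict inequality is reversed.

*Proof.* By Lemmas 1–2 and (4), it remains to show $g_k\le\kappa^{1/(k+1)}$. Let $m=k+1$ and $g=\kappa^{1/m}$. For $\Omega>1$, take the cascade

$$Z(s)=\prod_{i=1}^m\ell_g(s/\Omega^i).\tag{5}$$

Then $Z(0)=1/\kappa$ and $Z(\infty)=\kappa$. At any frequency $\omega>0$, at most one factor has $\omega/\Omega^i\in(\Omega^{-1/2},\Omega^{1/2})$. Every other factor has phase between $0$ and $g\Omega^{-1/2}$. So the peak phase of $Z$ tends to $\phi(\ell_g)<\pi/2$ as $\Omega\to\infty$. For large $\Omega$, the minimum principle applied to $\operatorname{Re}Z$ shows that $Z\in\mathcal Z_m$, and $g(Z)\to g$. ∎

Thus $g_\infty=1$, and the optimal additive regret at order $k$ is at most $1+\epsilon$ exactly when

$$k+1\ge\frac{\log\kappa}{\log(1+\epsilon)}.$$

The theorem also limits the scalings in DK-iteration. Suppose a scaling $D$ of order $n_D$ satisfies the scaled $H_\infty$ condition of [1] for some controller. The scaled plant has order $4+2n_D$, so a controller of that order also satisfies the condition [13]. Hence the scaling can certify robust regret only if

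$$\gamma_d^2+\gamma_J^2\ge1+\kappa^{2/(2n_D+5)}.$$

### D. Sensor Zeros Outside the Unit Circle

The absence of an order bound does not depend on having zeros on the unit circle.

**Theorem 2.** Let $a<1$ and $\beta:=\log\kappa/\log(1/p)<1$. For the plant $P_{a,\kappa}$,

$$g_\infty=\tan\frac{\pi(1+\beta)}4,\qquad\text{while}\qquad g_k\ge\kappa^{1/(k+1)}\ \text{ for all }k.$$

Moreover, there are $c,C>0$, depending on $(a,\kappa)$, such that for all large $k$,

$$c\,e^{-2\pi\sqrt{k+1}}\le g_k-g_\infty\le C\,e^{-\pi\sqrt{k/2}} .$$

The bound $g_k\ge\kappa^{1/(k+1)}$ is (4). The other claims are proved in the Appendix.

In particular, no finite-order controller is optimal for these plants. For $p=\kappa^{-2}$ the optimum is $1+\sqrt2$ for every $\kappa$, whereas $g_k\to\infty$ as $\kappa\to\infty$ for each fixed $k$. The coefficients in (2) stay bounded along this family. So no order that depends only on the plant dimensions achieves any constant-factor approximation.

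## IV. An Upper Bound on the Order

We now return to a general plant (1), with uncertainty of any dimension. Given $B>1$, call a stabilizing controller *$B$-moderate* if

$$\|M\|_\infty\le B\qquad\text{and}\qquad\|M_{11}\|_\infty\le1-1/B .$$

**Theorem 3.** There are constants $C$ and $k_0$, depending only on $(P,F,B)$, with the following property. For every $B$-moderate controller $K$, of any order, and every $k\ge k_0$,

$$\rho_k\le\rho(K)+C\,\frac{\log k}k .$$

In particular, $\rho_k-\rho_\infty=O(\log k/k)$ if $\rho_\infty$ can be approached by $B$-moderate controllers for one fixed $B$.

The proof uses a standard fact from real algebraic geometry [14, Ch. 4]. For a semialgebraic family of subsets of a fixed ball, there is a constant $C$ such that any two points in the same connected component of a member are joined, within that member, by a path of length at most $C$.

*Proof.* Use the variable $\lambda=1/z$, and let $\mathcal R$ be the ring of real rational functions with no poles in $|\lambda|\le1$. All constants below depend only on $(P,F,B)$.

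*Step 1: Parameterization.* The closed loops given by stabilizing controllers are $M=T_1+T_2QT_3$, with $Q$ a matrix over $\mathcal R$. The corresponding controller has order at most $n_x+\deg Q$ [15].

The ring $\mathcal R$ is a principal ideal domain [16]. By the Smith form, the range of $Q\mapsto T_2QT_3$ is generated by matrices $h_1U_1,\dots,h_NU_N$. Here $0\ne h_i\in\mathcal R$, and the $U_i$ are linearly independent at every point of the closed disk. Let $c_i$ be the monic real polynomial whose zeros are those of $h_i$ on the unit circle, with multiplicity. Define

$$\mathcal M(\lambda,\xi):=T_1(\lambda)+\sum_{i=1}^N\xi_i\,\frac{h_i(\lambda)}{c_i(\lambda)}\,U_i(\lambda),\qquad\xi\in\mathbb C^N .$$

The closed loops are then exactly the functions $\mathcal M(\lambda,f(\lambda))$, with $f\in\mathcal R^N$ and each $f_i$ divisible by $c_i$ in $\mathcal R$. Fixing one preimage of each $h_iU_i$ shows that entries $f_i$ of degree at most $m$ give a controller of order $O(m+1)$.

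Let $f$ correspond to $K$. The matrices multiplying the $\xi_i$ are linearly independent on the circle and $\|M\|_\infty\le B$. Hence $\|f\|_\infty=O(1)$.

*Step 2: The target set.* Define

$$\mathcal S:=\{X:\ \bar\sigma(X)\le B,\ \ \bar\sigma(X_{11})\le1-1/B,\ \ \mathrm{wc}(X)\le\rho(K)\}.$$

Apply the maximum principle to $M$, to $M_{11}$, and to $F_U(M,\Delta)$ for each constant $\Delta$. It gives $M(\lambda)\in\mathcal S$ for all $|\lambda|\le1$.

The function $\mathrm{wc}$ is Lipschitz on the convex set where $\bar\sigma(X)\le2B$ and $\bar\sigma(X_{11})\le1-1/(2B)$. So, for small $\epsilon>0$, it suffices to find $\hat f\in\mathcal R^N$ of degree $O(\epsilon^{-1}\log\epsilon^{-1})$ such that $c_i$ divides $\hat f_i$ and

$$\operatorname{dist}\big(\mathcal M(\lambda,\hat f(\lambda)),\mathcal S\big)=O(\epsilon)\qquad\text{for }|\lambda|=1.\tag{6}$$

The theorem then follows by taking $\epsilon$ to be a large constant multiple of $\log k/k$.

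*Step 3: Smoothing.* Let $r=1-\epsilon$. Let $f^0$ be the Taylor polynomial of $f(r\lambda)$ of degree $\lceil2\epsilon^{-1}\log\epsilon^{-1}\rceil$. Since $f$ is bounded, $f^0(\lambda)=f(r\lambda)+O(\epsilon)$ on the circle. The function $\mathcal M$ is Lipschitz for bounded $\xi$, so

$$\mathcal M(\lambda,f^0(\lambda))=M(r\lambda)+O(\epsilon).$$

Thus $f^0$ satisfies (6). It may fail the divisibility conditions, which the last two steps restore.

*Step 4: Values at the zeros.* Let $\zeta$ be a zero of some $c_i$. For a suitable constant $C_1$, the curve $f(t\zeta)$, $r\le t\le1$, lies in

$$\mathcal S_\zeta:=\{\xi:\ |\xi|\le C_1,\ \operatorname{dist}(\mathcal M(\zeta,\xi),\mathcal S)\le C_1\epsilon\}.$$

If $\zeta=\pm1$, we restrict this set to real $\xi$. These sets form a semialgebraic family with parameters $(\rho(K),\epsilon)$. By the fact quoted above, $\mathcal S_\zeta$ contains points

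$$\xi^\zeta_0=f(r\zeta),\ \ \xi^\zeta_1,\ \dots,\ \xi^\zeta_L=f(\zeta),\qquad|\xi^\zeta_l-\xi^\zeta_{l-1}|\le\epsilon,\qquad L=O(1/\epsilon).$$

Use conjugate points at $\bar\zeta$.

For $\delta>0$, let $b_{\zeta,\delta}(\lambda):=\delta/(\delta+1-\bar\zeta\lambda)$. On the closed disk,

$$|b_{\zeta,\delta}|\le\min\Big\{1,\frac\delta{|\lambda-\zeta|}\Big\},\qquad|1-b_{\zeta,\delta}|\le\min\Big\{1,\frac{|\lambda-\zeta|}\delta\Big\}.\tag{7}$$

Define

$$f^1:=f^0+\sum_\zeta\sum_{l=1}^L(\xi^\zeta_l-\xi^\zeta_{l-1})\,b_{\zeta,\eta^{2l}} .$$

Choose $\eta\le\epsilon$ so small that the $\eta$-neighborhoods of the zeros are disjoint and $f^0$ varies by at most $\epsilon$ on each. Then $f^1\in\mathcal R^N$, and its degree exceeds that of $f^0$ by $O(1/\epsilon)$. By (7), there are three cases on the circle.

- Outside these neighborhoods, $f^1=f^0+O(\epsilon)$.
- Suppose $\eta^{2l+1}\le|\lambda-\zeta|\le\eta^{2l-1}$ with $1\le l\le L$. The functions $b$ at $\zeta$ with index below $l$ are $1+O(\eta)$, and those with index above $l$ are $O(\eta)$. The $l$-th term is at most $\epsilon$. Hence $f^1(\lambda)=\xi^\zeta_{l-1}+O(\epsilon)$.
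- If $|\lambda-\zeta|\le\eta^{2L+1}$, then $f^1(\lambda)=f(\zeta)+O(\epsilon)$.

So $f^1$ satisfies (6). In addition, $f^1_i(\zeta)=O(\epsilon)$ at every zero $\zeta$ of $c_i$, because $f_i(\zeta)=0$.

*Step 5: Exact divisibility.* Put

$$\hat f_i:=f^1_i\prod_{\zeta}(1-b_{\zeta,\delta}),$$

where the product runs over the zeros of $c_i$ with multiplicity. Then $\hat f_i\in\mathcal R$ is divisible by $c_i$, and its degree exceeds that of $f^1_i$ by $O(1)$. The product has modulus at most one. As $\delta\to0$, it tends to $1$ uniformly away from those zeros. Therefore

$$\limsup_{\delta\to0}\|\hat f_i-f^1_i\|_\infty\le2\max_{c_i(\zeta)=0}|f^1_i(\zeta)|=O(\epsilon).$$

A small $\delta$ gives (6). ∎

The rate in Theorem 3 is sharp up to the logarithm. For large $k$ and $\Omega$, the cascades (5) satisfy $1/\kappa\le|Z(j\omega)|\le\kappa$ and $\phi(Z)\le\pi/4$. Their values lie in a fixed compact subset of the open right half-plane, so the corresponding controllers are $B$-moderate for one $B$. These controllers approach the optimum for $P_{1,\kappa}$. Theorem 1 gives $\rho_k-\rho_\infty=\Theta(1/k)$ for that plant.

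## V. Example

Take $a=1$ and $\kappa=2$, so $\tau=1/3$. Theorem 1 gives the following optimal values.

| Controller order | 0 | 4 | 8 | 69 | 693 | $\infty$ |
|---|---|---|---|---|---|---|
| Robust additive regret | 2 | 1.149 | 1.080 | 1.010 | 1.001 | 1 |
| Robust competitive ratio | 2.236 | 1.523 | 1.472 | 1.421 | 1.415 | 1.414 |

Order $2n_x=8$ leaves an 8% loss in additive regret. Reducing the loss to 0.1% takes 693 states. By contrast, $K=0$ is optimal for the nominal problem, because it gives $\|T\|_\infty=\tau$ and every stabilizing controller has $T(1)=\tau$.

Robust regret can also need a high order when worst-case gain needs no dynamics at all. Append a disturbance $d'$, a state $x^5_{t+1}=d'_t$ and an error $3x^5_t$. This channel is decoupled from the rest of the plant and adds the condition $\gamma_d^2+9\gamma_J^2>9$. At $\gamma_J=0$ the new condition dominates, and $K=0$ attains the optimal worst-case gain of $3$. The new condition does not affect additive regret or competitive ratio, so the table still applies.

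## VI. Conclusions

The order bound $2n_x$ for nominal regret has no counterpart for robust regret, even with one scalar uncertainty and even for constant-factor approximation. For a fixed four-state plant with sensor zeros on the unit circle, the optimal additive regret at order $k$ is exactly $\kappa^{1/(k+1)}$. Among plants whose optimum is approached with bounded closed loops and a uniform stability margin, this rate is the slowest possible up to a logarithm.

Three questions remain open. The first is whether the logarithm in Theorem 3 can be removed. The second is whether its margin and boundedness conditions can be dropped. The third is whether a polynomial rate can occur for a fixed plant without zeros or poles on the unit circle.

## Appendix: Proof of Theorem 2

The lower bound adapts an argument of Newman [17]. The upper bound uses the geometrically spaced filters of [18]. Constants may depend on $(a,\kappa)$.

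Let $Z$ be real rational and positive on the positive real axis, with no zeros or poles in the closed right half-plane, including $\infty$. Write $\theta(\omega)=\arg Z(j\omega)$. The Poisson formula for $\log Z$ gives

$$\log\frac{Z(1/p)}{Z(p)}=\int_0^\infty\theta(\omega)\,\nu(\omega)\,\frac{d\omega}\omega,\qquad
\nu(\omega):=\frac2\pi\,\frac{(p^{-2}-p^2)\,\omega^2}{(p^2+\omega^2)(p^{-2}+\omega^2)} .\tag{8}$$

The weight has total mass $\Lambda=\frac4\pi\log(1/p)$, and $\nu(e^t)$ lies between two positive multiples of $e^{-2|t|}$. Put $\phi_*:=\beta\pi/2$, so that $2\log\kappa=\Lambda\phi_*$. Since $g(Z)$ is a smooth function of $\phi(Z)$ with positive derivative, it suffices to prove the claimed bounds for $\phi(Z)-\phi_*$.

### A. Lower Bound

Let $Z\in\mathcal Z_m$ and $\phi=\phi(Z)$. By (8),

$$(\phi-\phi_*)\,\Lambda=\int_0^\infty(\phi-\theta)\,\nu\,\frac{d\omega}\omega\ge0 .\tag{9}$$

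We may assume $\phi\le(\phi_*+\pi/2)/2$, since otherwise $\phi-\phi_*$ is bounded below by a constant.

Write $Z=c\,q_1/q_2$ as in Lemma 3. The function

$$H(\omega):=\operatorname{Im}\big[e^{j\phi}q_1(-j\omega)q_2(j\omega)\big]=|q_1(j\omega)q_2(j\omega)|\,\sin(\phi-\theta(\omega))$$

is a nonzero real polynomial of degree at most $2m$. Let $\zeta_i$ be its roots. For $\omega>0$, apart from finitely many points, define

$$R(\omega):=\min\Big\{1,\frac{\sin(\phi-\theta)}{\sin(\phi+\theta)}\Big\}=\min\Big\{1,\Big|\frac{H(\omega)}{H(-\omega)}\Big|\Big\}.$$

Then

$$R(\omega)\ge\prod_i\left|\frac{\omega-|\zeta_i|}{\omega+|\zeta_i|}\right| .$$

Because $\int_0^\infty\log\left|\frac{\omega-1}{\omega+1}\right|\frac{d\omega}\omega=-\pi^2/2$, we have $\int_0^\infty\log R\,\frac{d\omega}\omega\ge-\pi^2m$. Since $\log R\le0$, Jensen's inequality on $I=[e^{-t_0},e^{t_0}]$ gives

$$\int_IR\,\frac{d\omega}\omega\ge2t_0\,e^{-\pi^2m/(2t_0)} .$$

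Next, $\phi-\theta\ge cR$ for a constant $c>0$. If $\theta\le0$, this follows from $\phi\ge\phi_*$. If $\theta>0$, it follows because $\sin(\phi+\theta)$ is bounded away from zero. Also, $\nu\ge c\,e^{-2t_0}$ on $I$. Taking $t_0=\frac\pi2\sqrt m$ in (9) yields

$$\phi-\phi_*\ge c\,e^{-2\pi\sqrt m}.$$

### B. Upper Bound

Let $N$ be large, and set $h=\pi/\sqrt N$ and $\epsilon=e^{-\pi\sqrt N}$. For $0<b\le1$, define

$$Z_b(s):=\prod_{|i|\le N}\ell_{\exp(bh/2)}(e^{-ih}s).$$

This function has degree at most $2N+1$ and satisfies $Z_b(1/s)=1/Z_b(s)$. At $\omega=e^t$, its $i$-th factor has phase

$$\frac12\int_{-bh/2}^{bh/2}\operatorname{sech}(t-ih+x)\,dx>0 .$$

Poisson summation gives $\sum_{i\in\mathbb Z}\operatorname{sech}(t-ih)=\frac\pi h(1+O(\epsilon))$. So the phases summed over all integers $i$ equal $b\pi/2+O(\epsilon)$. The terms with $|i|>N$ contribute $O(\epsilon e^{|t|})$. Since $\nu(e^t)e^{|t|}$ is integrable, (8) gives

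$$2\log Z_b(1/p)=\Lambda\,b\pi/2+O(\epsilon),$$

uniformly in $b$.

By continuity, some $b=\beta+O(\epsilon)$ has $Z_b(1/p)=\kappa$, and hence $Z_b(p)=1/\kappa$. For $\omega>0$, the phase of $Z_b$ lies between $0$ and $\phi_*+O(\epsilon)<\pi/2$. Therefore $Z_b\in\mathcal Z_{2N+1}$ and $\phi(Z_b)\le\phi_*+O(\epsilon)$.

Taking $N=\lfloor k/2\rfloor$ proves the upper bound. Together with (9), it shows that $g_\infty=\tan(\pi/4+\phi_*/2)=\tan\frac{\pi(1+\beta)}4$. ∎
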